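# Policy Iteration in the Projected Geometry of Deflated Q-Value Iteration: A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflated Q-value iteration (Q-VI) is obtained from Howard's policy iteration (PI) by replacing the transition matrix in the evaluation step with a rank-one matrix. Its error decays at the projected joint spectral radius (JSR) $\bar\rho$. This rate is at most the one-step projected norm $\tau$, and both can be far below the discount factor $\gamma$. We ask whether PI, which uses the exact matrix, has a discount-free guarantee under the same hypotheses. The answer changes exactly at $\tau=1/2$. With $n$ states and $m$ state-action pairs, PI finds an optimal policy within $m-n$ iterations if $\tau<1/2$, and within $3(m-n)$ iterations if $\tau=1/2$. For every $\tau_0>1/2$, there are two-action problems with $\tau\le\tau_0$ on which PI needs $2^{\Omega(n)}$ iterations, although deflated Q-VI finds the optimal policy in eleven. We also prove an $O(m\log n)$ bound when $\bar\rho$ is bounded by a constant below $\sqrt2-1$, with no assumption on $\tau$. The threshold for the projected JSR therefore lies in $[\sqrt2-1,1/2]$. Its exact value is not determined here.

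## 1 Introduction

Value iteration and policy iteration are the two classical methods for finite discounted Markov decision processes (MDPs) [5]. The usual analysis gives both the rate $\gamma$. For value iteration, Lee [1] obtained a finer description by studying the deflated update

$$
Q_{k+1}=F(Q_k)+\frac{\gamma}{1-\gamma}\,(d^\top r_k)\mathbf 1,\qquad r_k:=F(Q_k)-Q_k. \tag{1}
$$

Here $F$ is the Bellman optimality operator and $d$ is a fixed state-action distribution. The correction removes the all-ones mode. What remains is a switching system whose JSR is the projected JSR $\bar\rho\le\gamma$.

The update (1) approximates PI. If $A$ is the discounted state-action transition matrix of the current greedy policy, then a PI step is

$$
Q_{k+1}=F(Q_k)+\sum_{j\ge1}A^jr_k, \tag{2}
$$

and substituting $\gamma\mathbf 1d^\top$ for $A$ gives (1). Since PI dominates value iteration, one might expect the exact correction to do at least as well as its rank-one approximation. That domination is componentwise, however, and does not survive projection. Moreover, (1) leaves the greedy policies of Q-VI unchanged, whereas (2) alters them.

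This paper therefore studies the following question: *when does contraction of the projected switching system give PI an iteration bound that is polynomial and independent of $\gamma$?* We measure contraction by $\bar\rho$ and by its one-step bound $\tau$, which is $\gamma$ times the largest total variation distance between two transition rows. Our contributions are as follows.

1. We prove that $\tau\le1/2$ implies a linear number of PI iterations, for all rewards, discount factors and tie-breaking rules (Theorem 1).
2. We prove a strongly polynomial bound from the projected JSR alone, whenever it is at most a constant below $\sqrt2-1$ (Theorem 2). The bound does not involve the transient constant of the switching system.
3. We show that the constant $1/2$ in the first result is optimal (Theorem 3). Arbitrarily close above it, PI can remain far from optimal for exponentially many iterations, while deflated Q-VI needs a constant number.

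## 2 Related Work

Rank-one residual corrections go back to Bertsekas [3]. Their interpretation as approximate PI is due to Kolarijani et al. [4]. The projected JSR was introduced in [2] and shown in [1] to govern deflated Q-VI. Contraction of the Bellman operator in the span seminorm is classical [5, Section 6.6].

Following Ye [6] and Hansen, Miltersen and Zwick [7], Scherrer [8] bounded the number of PI iterations by $(m-n)\lceil H\ln H\rceil$, where $H=1/(1-\gamma)$. Theorem 1 uses their idea of eliminating the action with the largest optimality gap. Akian and Gaubert [9] replaced $H$ by a bound on the return time to a state that every policy visits. Our hypotheses do not provide such a state.

Exponential lower bounds for PI were proved by Fearnley [10] and, with discounting, by Hollanders, Delvenne and Jungers [11]. Zhong and Ye [12] recently obtained one for deterministic MDPs with at most two actions per state. All these instances have $\tau=\gamma$. Mixing their rows with a common restart distribution lowers $\tau$, but this is equivalent to lowering the discount factor, and the bound of [8] then applies. Theorem 3 needs a different mechanism. Driving a Boolean circuit with a clock inside an MDP is an idea we take from Fearnley and Savani [13]; our clock and gates are different.

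PI is also a Newton method for a piecewise-linear equation. The general norm estimate for such methods requires a contraction factor below $1/3$ [14]. For absolute value equations, the constant $1/2$ appears in sup-norm termination results [15]. These results assume contraction in the full space, which here would restrict $\gamma$. Finally, Lemma 4 extends to seminorms a counting lemma of Goemans for linear functionals; see [16].

## 3 Preliminaries

### 3.1 Notation

The all-ones vector is $\mathbf 1$, and $\delta_s$ is the point mass at $s$. The span seminorm is $\operatorname{sp}(x):=\max_i x_i-\min_i x_i$. For a matrix that preserves $\operatorname{span}(\mathbf 1)$, the induced seminorm is $\|\cdot\|_{\rm sp}$. Vector inequalities are componentwise. The bracket $[\,\cdot\,]$ equals one if the enclosed statement holds and zero otherwise.

### 3.2 Finite discounted Markov decision process

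The MDP has $n=|\mathcal S|\ge2$ states, $m=|\mathcal S||\mathcal A|$ state-action pairs, rewards $R\in\mathbb R^m$, transition matrix $P\in\mathbb R^{m\times n}$ and discount factor $\gamma\in(0,1)$. For a policy $\pi$, the matrix $\Pi^\pi\in\mathbb R^{n\times m}$ selects the entries $(s,\pi(s))$. Define

$$
A_\pi:=\gamma P\Pi^\pi,\qquad B_\pi:=\gamma\Pi^\pi P,\qquad T_\pi V:=\Pi^\pi R+B_\pi V,\qquad TV:=\max_\pi T_\pi V .
$$

The value $V^\pi$ is the fixed point of $T_\pi$, and $Q^\pi=R+\gamma PV^\pi$. The optimal values are $V^\star$ and $Q^\star$, and $F(Q)=R+\max_\pi A_\pi Q$.

PI starts from a policy $\pi_0$ and takes $\pi_{k+1}$ greedy for $Q^{\pi_k}$, with arbitrary tie-breaking. We abbreviate $V_k:=V^{\pi_k}$, $T_k:=T_{\pi_k}$ and $B_k:=B_{\pi_k}$. Then

$$
T_{k+1}V_k=TV_k\ge V_k .
$$

We write $K$ for the first index at which $\pi_k$ is optimal.

### 3.3 Projected rates

The span is a norm on $\operatorname{span}(\mathbf 1)^\perp$ and is unchanged by projection onto that subspace. The projected JSR of [1, 2] can therefore be written as

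$$
\bar\rho=\lim_{k\to\infty}\ \max_{\pi_1,\dots,\pi_k}\|A_{\pi_k}\cdots A_{\pi_1}\|_{\rm sp}^{1/k}.
$$

**Definition 1 (One-step projected norm).** With the maximum taken over all pairs of rows $p,p'$ of $P$, let

$$
\tau:=\gamma\max_{p,p'}\tfrac12\|p-p'\|_1 .
$$

**Lemma 1 (Span inequality).** *For rows $p,p'$ of $P$ and $x\in\mathbb R^n$,*

$$
\gamma(p-p')^\top x\le\tau\operatorname{sp}(x).
$$

*If equality holds with a positive value, then $p$ gives mass at least $\tau/\gamma$ to the maximizers of $x$, and $p'$ gives mass at least $\tau/\gamma$ to the minimizers. Moreover, $\max_\pi\|A_\pi\|_{\rm sp}=\tau$, so $\bar\rho\le\tau\le\gamma$.*

We use two facts from [1]. First, for every $Q$ there is a stochastic policy $\mu$ with $F(Q)-Q^\star=A_\mu(Q-Q^\star)$. Hence the iterates of (1) satisfy

$$
\operatorname{sp}(Q_k-Q^\star)\le\tau^k\operatorname{sp}(Q_0-Q^\star). \tag{3}
$$

Second, their full error is $O((\bar\rho+\varepsilon)^k)$ for every $\varepsilon>0$. All proofs for the present paper are in the appendix.

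## 4 From deflated Q-VI to policy iteration

To see where the number $1/2$ comes from, keep the first terms of (2) and deflate the others. For $M\ge1$, let

$$
Q_{k+1}=Q_k+\sum_{j=0}^{M-1}A^jr_k+\frac{\gamma^M}{1-\gamma}(d^\top r_k)\mathbf 1, \tag{4}
$$

where $A=A_\pi$ for a policy $\pi$ greedy for $Q_k$. The case $M=1$ is deflated Q-VI, and the limit $M\to\infty$ is PI.

**Proposition 1 (Rate of the truncated correction).** *The iteration (4) satisfies*

$$
\operatorname{sp}(r_{k+1})\le(\tau+\tau^2+\dots+\tau^M)\operatorname{sp}(r_k).
$$

Each additional exact term adds a power of $\tau$ to this bound, and the infinite series reaches one at $\tau=1/2$. The following sections show that this value marks a real change in the behavior of PI.

## 5 Linear iteration bound up to one half

Define the value error, the optimality gaps of the current actions, and the largest such gap:

$$
e_k:=V^\star-V_k,\qquad \Delta_k(s):=V^\star(s)-Q^\star(s,\pi_k(s)),\qquad D_k:=\max_s\Delta_k(s).
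$$

The policy $\pi_k$ is optimal exactly when $D_k=0$.

**Lemma 2 (Gap recursion).** *Let $B_\star:=B_{\pi^\star}$ for an optimal policy $\pi^\star$. Then*

$$
e_k=\Delta_k+B_ke_k,\qquad 0\le\Delta_{k+1}\le(B_\star-B_{k+1})e_k. \tag{5}
$$

*Consequently,*

$$
D_{k+1}\le\tau\operatorname{sp}(e_k)\le\frac{\tau}{1-\tau}D_k. \tag{6}
$$

The sequence $D_k$ can take at most $m-n$ positive values, so any strict decrease is progress, however small. At $\tau=1/2$, an analysis of the equality cases shows that a decrease still occurs.

**Theorem 1 (Linear iteration bound).** *If $\tau<1/2$, then $K\le m-n$. If $\tau=1/2$, then $K\le3(m-n)$.*

**Example 1.** Let $n\ge4$ and $\mathcal A=\mathcal S$. Suppose that action $a$ moves uniformly to a state other than $a$. Every state is avoided by some policy, so the return-time hypothesis of [9] fails. Nevertheless $\tau=\gamma/(n-1)<1/2$, and Theorem 1 applies for every reward and discount factor.

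## 6 Projected JSR bound for policy iteration

The projected JSR can be much smaller than $\tau$. For example, if all transitions follow an acyclic graph into one absorbing state, then $\bar\rho=0$, while $\tau$ can equal $\gamma$.

An analysis based on $\bar\rho$ must use a seminorm adapted to the switching family. Such a seminorm need not respect the componentwise order used in Lemma 2. The triangle inequality alone gives the contraction factor $2\bar\rho/(1-\bar\rho)$, and hence the threshold $1/3$. We improve on this by following one-step and two-step increments together.

**Lemma 3 (Contraction in an adapted seminorm).** *Let $\bar\rho<\beta<\sqrt2-1$ and $q:=2\beta/(1-\beta^2)<1$. There is a seminorm $|\cdot|$ on $\mathbb R^n$ with kernel $\operatorname{span}(\mathbf 1)$ such that*

$$
|\Delta_{k+j}|\le72\,q^j\,|\Delta_k|\qquad\text{for all }k,j\ge0 .
$$

This seminorm may be very badly conditioned. The next lemma makes its conditioning irrelevant.

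**Lemma 4 (Counting lemma).** *Let $\|\cdot\|$ be any seminorm on $\mathbb R^m$. Let $y_1,\dots,y_L\in\{0,1\}^m$ each have $n$ ones and positive seminorm. If $\|y_{i+1}\|\le\|y_i\|/3$ for all $i<L$, then $L\le m+\frac m2\log_2n$.*

**Theorem 2 (Iteration bound from the projected JSR).** *If $\bar\rho<\beta<\sqrt2-1$ and $q=2\beta/(1-\beta^2)$, then*

$$
K\le1+\left\lceil\frac{\ln216}{\ln(1/q)}\right\rceil\left(m+\frac m2\log_2n\right).
$$

For fixed $\beta$, PI is therefore strongly polynomial on this class of MDPs.

## 7 Exponential separation above one half

### 7.1 A three-state clock

Take states $c_0,c_1,c_2$, with indices modulo three, and define

$$
\nu_j:=\tfrac12(\delta_{c_{j+1}}+\delta_{c_{j+2}}),\qquad
\xi_j:=\delta_{c_{j-1}}-\delta_{c_j},\qquad
\upsilon:=\tfrac13(\delta_{c_0}+\delta_{c_1}+\delta_{c_2}).
$$

For $k\in\mathbb Z$, let $x_k$ take the values $-2,0,2$ at $c_k,c_{k+1},c_{k+2}$, respectively. With congruences taken modulo three,

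$$
\tfrac16\,\xi_j^\top x_k=[k\equiv j]-\tfrac13 . \tag{7}
$$

**Example 2.** At $c_i$, let action 0 have reward $1$ and transition law $\nu_{i+1}$. Let action 1 have reward $-1$ and law $\nu_{i-1}$. Any two rows are within total variation distance $1/2$.

Without discounting, the policy that plays 1 only at $c_k$ has average reward zero and relative values $x_k$. For these values, action 0 is strictly greedy at $c_k$ and $c_{k+2}$, and the two actions tie at $c_{k+1}$. If ties go to action 1, PI rotates through three policies of average reward zero. The optimal average reward is one.

A discounted problem cannot cycle in this way. To prolong the rotation, each tie must be broken by a small true improvement. We use (7) to drive a binary counter, whose value supplies these improvements.

### 7.2 The construction

Fix $b\ge2$ and $\lambda\in(0,1/12]$. Set

$$
N:=3\cdot2^b,\qquad \theta:=\frac{\lambda}{4b},\qquad \eta:=\frac{\theta}{6bN},
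$$

and take any discount factor with

$$
0<1-\gamma\le\frac{\lambda\eta}{100}=\frac{\lambda^2}{2400\,b^2N}. \tag{8}
$$

**The circuit.** For $h\in\mathbb Z$ and $0\le l<b$, let $h_l$ be bit $l$ of $h\bmod2^b$. Let $C_l:=h_0\wedge\dots\wedge h_{l-1}$, with $C_0$ true, so that $(h+1)_l=h_l\oplus C_l$.

There are four layers of gates, numbered $0,\dots,3$. Each gate $G$ carries a predicate of $h$ and computes the NOR of an input set $I_G$.

- Every layer has gates for $h_l$ and $\neg h_l$. In layers 1, 2 and 3, each of these has the opposite literal of the preceding layer as its only input.
- Layer 1 also has a gate for each $C_l$. Its inputs are $\neg h_0,\dots,\neg h_{l-1}$ in layer 0.
- Layer 2 also has the four conjunctions of $h_l$ or $\neg h_l$ with $C_l$ or $\neg C_l$. Those containing $C_l$ are NORs of $l+1$ literals of layer 1. Those containing $\neg C_l$ are NORs of one literal and the gate $C_l$.
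- The layer-0 gate for $h_l$ has as inputs the two conjunctions on which $h_l\oplus C_l$ is false. The layer-0 gate for $\neg h_l$ has the other two.

There are $13b$ gates, each with at most $b$ inputs. Call a gate of layer $i$ *on* at time $3h+i-2$ if its predicate holds for $h$, and *off* at all other times. By construction, for a gate $G$ in layer $i$,

$$
G\text{ is on at time }k+1\iff k\equiv i\ \text{ and all gates in }I_G\text{ are off at time }k. \tag{9}
$$

**The MDP.** The states are the three clock states, the gates, and three *regions* $j\in\{0,1,2\}$. Region $j$ contains an idle state $o_j$ and, for each $l$, a fork $f_{j,l}$ and two traps $t_{j,l},t'_{j,l}$. Thus $n=22b+6$.

Let $\mathcal F_j$ be the set of forks of region $j\bmod3$. Let $I_{j,l}$ consist of the two gates for $h_l$ in layers $j$ and $j+1$. Each action is a triple consisting of a reward, a law $\sigma$ on the clock states, and an input set $I$.

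| State | Action 0 | Action 1 |
|---|---|---|
| $c_i$ | $(1,\ \nu_{i+1},\ \mathcal F_{i+1})$ | $(-1,\ \nu_{i-1},\ \mathcal F_{i-1})$ |
| $f_{j,l}$ | $(\eta j,\ \nu_j,\ \{o_j\})$ | $(\eta j+3b2^l\eta,\ \nu_j,\ \{t_{j,l},t'_{j,l}\})$ |
| $o_j$ | $(0,\ \nu_j,\ \emptyset)$ | $(-1,\ \nu_j,\ \emptyset)$ |
| $t_{j,l}$ | $(0,\ \nu_j,\ \emptyset)$ | $(\theta-\frac23,\ \nu_j+\frac16\xi_{j+1},\ I_{j,l})$ |
| $t'_{j,l}$ | $(0,\ \nu_j,\ \emptyset)$ | $(\theta-\frac13,\ \nu_j-\frac16\xi_j,\ I_{j,l})$ |
| gate $G$ in layer $i$ | $(0,\ \upsilon,\ \emptyset)$ | $(\theta-\frac23,\ \upsilon+\frac16\xi_i,\ I_G)$ |

The *base law* $\sigma_s$ of a state outside the clock is the law $\sigma$ of its action 0. All states in an input set $I$ share a base law $\sigma_I$. The transition row of an action is $\sigma$ if $I$ is empty, and otherwise it is

$$
\sigma+\lambda\bigl(\operatorname{unif}(I)-\sigma_I\bigr). \tag{10}
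$$

**The policies.** For each region $j$, write $k=3h+j+\omega$ with $\omega\in\{-1,0,1\}$. Define $\phi_k$ to play action 1 exactly in the following cases:

- at $c_i$, if $k\equiv i$;
- at a gate, if it is on at time $k$;
- at $t_{j,l}$, if $h_l=0$ and $\omega=-1$;
- at $t'_{j,l}$, if $h_l=0$ and $\omega\in\{-1,0\}$;
- at $f_{j,l}$, if $h_l=1$ or $\omega=-1$.

When $\omega\in\{0,1\}$, the forks display the bits of $h$. The traps hide the extra reward of every fork whose bit is zero.

**Lemma 5 (Trajectory of PI).** *The construction is an MDP with rewards in $[-1,1]$ and $\tau\le\frac12+2\lambda$. For $1\le k<N$, the unique greedy policy for $Q^{\phi_k}$ is $\phi_{k+1}$.*

### 7.3 The separation

**Theorem 3 (Exponential separation).** *Fix $\tau_0>1/2$ and put $\lambda:=\min\{1/12,(\tau_0-1/2)/2\}$. For every $b\ge2$ and every $\gamma$ satisfying (8), the two-action MDP above has $22b+6$ states and $\bar\rho\le\tau\le\tau_0$. Moreover:*

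1. *PI started from $\pi_0=\phi_1$ has $K\ge3\cdot2^b$, and $(1-\gamma)(V^\star-V_k)\ge0.9\cdot\mathbf 1$ for all $k<3\cdot2^b$.*
2. *Deflated Q-VI started from $Q_0=Q^{\pi_0}$, with any $d$, has the optimal policy as its unique greedy policy for all $k\ge11$.*

For large $H=1/(1-\gamma)$, choose the largest $b$ allowed by (8). The MDP then has $O(\log H)$ states and $K=\Omega(H/\log^2H)$, with a constant depending on $\tau_0$. Thus the general bound of [8] is attained up to logarithmic factors as soon as $\tau_0>1/2$.

Theorems 1–3 immediately give the following classification.

**Corollary 1 (Thresholds).** *On MDPs with $\tau\le\tau_0$, the number of PI iterations is bounded by a polynomial in $m$ if and only if $\tau_0\le1/2$. On MDPs with $\bar\rho\le\rho_0$, such a bound holds if $\rho_0<\sqrt2-1$ and fails if $\rho_0>1/2$.*

## 8 Conclusion

Deflated Q-VI benefits from any contraction of the projected switching system. PI, which it approximates, has a discount-free polynomial guarantee only when that contraction is strong enough. In the one-step projected norm, the worst-case iteration count is at most linear up to and including $1/2$, and exponential immediately above it. For the projected JSR, the case $\sqrt2-1\le\rho_0\le1/2$ of Corollary 1 remains open.

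## Appendix A. Proof of the span inequality

**Restatement of Lemma 1.** One has $\gamma(p-p')^\top x\le\tau\operatorname{sp}(x)$, with the stated equality conditions, and $\max_\pi\|A_\pi\|_{\rm sp}=\tau$.

*Proof.* Let $\kappa=\frac12\|p-p'\|_1$, and assume $\kappa>0$. Separating positive and negative parts gives $p-p'=\kappa(\alpha-\alpha')$. Here $\alpha,\alpha'$ are probability vectors with $\kappa\alpha\le p$ and $\kappa\alpha'\le p'$. Hence

$$
\gamma(p-p')^\top x\le\gamma\kappa\operatorname{sp}(x)\le\tau\operatorname{sp}(x).
$$

Equality with a positive value forces $\kappa=\tau/\gamma$. It also forces $\alpha$ to be supported on the maximizers of $x$ and $\alpha'$ on the minimizers.

It follows that $\operatorname{sp}(\gamma Px)\le\tau\operatorname{sp}(x)$. Equality holds for the indicator of $\{p>p'\}$ when $p,p'$ is a farthest pair of rows. Every $\Pi^\mu$, stochastic or deterministic, is nonexpansive in the span. Thus $\|A_\mu\|_{\rm sp}\le\tau$ and $\|B_\mu\|_{\rm sp}\le\tau$. Applying $A_\pi$ to the vector $Q(s,a)=x(s)$ gives equality for $A_\pi$. ∎

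## Appendix B. Proof of the rate of the truncated correction

**Restatement of Proposition 1.** The iteration (4) satisfies $\operatorname{sp}(r_{k+1})\le(\tau+\dots+\tau^M)\operatorname{sp}(r_k)$.

*Proof.* The multiple of $\mathbf 1$ in (4) does not affect $\operatorname{sp}(r_{k+1})$, so we omit it. Put $u=\sum_{j<M}A^jr_k$. Let $\Pi$ and $\Pi'$ be the greedy selectors for $Q_k$ and $Q_k+u$. The vector $\zeta:=(\Pi'-\Pi)(Q_k+u)$ satisfies $0\le\zeta\le(\Pi'-\Pi)u$, and

$$
r_{k+1}=r_k+Au-u+\gamma P\zeta=\gamma P\bigl(\Pi A^{M-1}r_k+\zeta\bigr).
$$

Every entry of the vector in parentheses is at least $\min A^{M-1}r_k$. Every entry is at most

$$
\max A^{M-1}r_k+\sum_{j<M-1}\operatorname{sp}(A^jr_k).
$$

Its span is therefore at most $(1+\dots+\tau^{M-1})\operatorname{sp}(r_k)$. Lemma 1 supplies the remaining factor $\tau$. ∎

## Appendix C. Proof of the gap recursion

**Restatement of Lemma 2.** Relations (5) and (6) hold.

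*Proof.* Since $\Delta_k=V^\star-T_kV^\star$ and $V_k=T_kV_k$, we have $e_k=\Delta_k+B_ke_k$. Next,

$$
\Delta_{k+1}=T_{\pi^\star}V^\star-T_{k+1}V^\star
=\bigl(T_{\pi^\star}V_k-T_{k+1}V_k\bigr)+(B_\star-B_{k+1})e_k .
$$

The first term is nonpositive because $\pi_{k+1}$ is greedy. This proves (5).

By Lemma 1, the second relation in (5) gives $D_{k+1}\le\tau\operatorname{sp}(e_k)$. The first relation and $\Delta_k\ge0$ give $\operatorname{sp}(e_k)\le D_k+\tau\operatorname{sp}(e_k)$. This proves (6). ∎

## Appendix D. Proof of the linear iteration bound

**Restatement of Theorem 1.** One has $K\le m-n$ if $\tau<1/2$, and $K\le3(m-n)$ if $\tau=1/2$.

*Proof.* Each positive $D_k$ is the optimality gap of a nonoptimal state-action pair. There are at most $m-n$ such pairs. If $\tau<1/2$, then (6) shows that $D_k$ decreases strictly while it is positive. This proves the first claim.

Let $\tau=1/2$. Then $D_k$ is nonincreasing, and it suffices to exclude

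$$
D_{k-1}=D_k=D_{k+1}=D_{k+2}=D>0 .
$$

Suppose that this occurs. By (6), $\operatorname{sp}(e_j)=2D$ for $j\in\{k-1,k,k+1\}$. Let $X_j$ and $Y_j$ be the sets of maximizers and minimizers of $e_j$. Let $p_{j,s}$ be the row of $P$ used by $\pi_j$ at $s$.

Fix $j\in\{k,k+1\}$, $s\in X_j$ and $t\in Y_j$. By (5) and Lemma 1,

$$
2D=\Delta_j(s)-\Delta_j(t)+\gamma(p_{j,s}-p_{j,t})^\top e_j\le D+D .
$$

Hence $\Delta_j(s)=D$, and $p_{j,s}$ gives mass at least $1/(2\gamma)$ to $X_j$. Also,

$$
D=\Delta_j(s)\le\bigl((B_\star-B_j)e_{j-1}\bigr)(s)\le D,
$$

so $p_{j,s}$ gives mass at least $1/(2\gamma)$ to $Y_{j-1}$. Since $1/(2\gamma)>1/2$, there is a state $z_j\in X_j\cap Y_{j-1}$. Put $p_j:=p_{j,z_j}$.

The increment $u:=V_j-V_{j-1}=e_{j-1}-e_j$ satisfies

$$
u=(TV_{j-1}-V_{j-1})+B_ju\ge B_ju .
$$

Therefore $(1-\gamma)u(z_j)\ge\gamma p_j^\top(u-u(z_j)\mathbf 1)$. By the choice of $z_j$,

$$
u(z_j)=\min e_{j-1}-\min e_j-2D,
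$$

$$
u-u(z_j)\mathbf 1=\bigl(e_{j-1}-(\min e_{j-1})\mathbf 1\bigr)+\bigl((\max e_j)\mathbf 1-e_j\bigr).
$$

Both terms in the last line are nonnegative. Add the inequalities for $j=k$ and $j=k+1$, keeping on the right only the two terms that involve $e_k$. This gives

$$
(1-\gamma)\bigl(\min e_{k-1}-\min e_{k+1}-4D\bigr)
\ge\gamma\operatorname{sp}(e_k)-\gamma(p_k-p_{k+1})^\top e_k
\ge(2\gamma-1)D .
$$

By (5), $e_{k+1}\ge0$ and $e_{k-1}\le D\mathbf 1/(1-\gamma)$. The left side is thus at most $(4\gamma-3)D$. This forces $\gamma\ge1$, a contradiction. ∎

## Appendix E. Proof of contraction in an adapted seminorm

**Restatement of Lemma 3.** There is a seminorm with kernel $\operatorname{span}(\mathbf 1)$ in which $|\Delta_{k+j}|\le72q^j|\Delta_k|$.

*Proof.* Following Rota and Strang [17], define

$$
|x|:=\sup_{i\ge0}\ \max_{\psi_1,\dots,\psi_i}\beta^{-i}\operatorname{sp}(B_{\psi_i}\cdots B_{\psi_1}x),
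$$

where the maximum is over deterministic policies. The supremum is finite, because $\beta>\bar\rho$ and

$$
B_{\psi_i}\cdots B_{\psi_1}=\gamma\Pi^{\psi_i}A_{\psi_{i-1}}\cdots A_{\psi_1}P .
$$

The kernel is $\operatorname{span}(\mathbf 1)$, and $|B_\psi x|\le\beta|x|$. By convexity, this inequality also holds for stochastic policies. Since actions can be mixed independently at each state, we obtain

$$
B_\psi x\le y\le B_{\psi'}x\quad\Longrightarrow\quad|y|\le\beta|x|. \tag{11}
$$

Taking $\psi$ greedy for $W$ and $\psi'$ greedy for $V$ gives $|TV-TW|\le\beta|V-W|$.

Put $u_k:=V_{k+1}-V_k$ and $E_k:=|u_k|+|u_k+u_{k+1}|$. Note that

$$
V_{k+1}=TV_k+B_{k+1}u_k. \tag{12}
$$

*One-step increments.* Consider

$$
y:=V_{k+1}-T_{k+2}V_k=B_{k+2}(u_k+u_{k+1})-u_{k+1}.
$$

From $T_{k+2}V_k\le T_{k+1}V_k$ we get $y\ge B_{k+1}u_k$. From $V_{k+1}\le T_{k+2}V_{k+1}$ we get $y\le B_{k+2}u_k$. Thus $|y|\le\beta|u_k|$ by (11), and

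$$
|u_{k+1}|\le\beta E_k. \tag{13}
$$

*Two-step increments.* By (12),

$$
u_{k+1}+u_{k+2}=TV_{k+2}-TV_k-B_{k+1}u_k+B_{k+3}u_{k+2}.
$$

Using (13) at index $k+1$, the seminorm of this vector is at most $\beta E_k+\beta^2E_{k+1}$. Adding (13) gives $E_{k+1}\le2\beta E_k+\beta^2E_{k+1}$. Hence $E_{k+1}\le qE_k$.

*Comparison with the gaps.* By (12), $|e_{k+1}|\le\beta|e_k|+\beta|u_k|$. Since $u_k=e_k-e_{k+1}$ and $\beta<1/2$, this implies

$$
|e_{k+1}|\le2|e_k|,\qquad |e_k|\le3|u_k|\le3E_k .
$$

It follows that $E_k\le2|e_k|+|e_{k+1}|+|e_{k+2}|\le8|e_k|$. Finally, $\Delta_k=(I-B_k)e_k$ gives $\frac12|e_k|\le|\Delta_k|\le\frac32|e_k|$. Combining these estimates,

$$
|\Delta_{k+j}|\le\tfrac92E_{k+j}\le36q^j|e_k|\le72q^j|\Delta_k| .\qquad∎
$$

## Appendix F. Proof of the counting lemma

**Restatement of Lemma 4.** If the positive seminorms of $y_1,\dots,y_L$ decrease by a factor of at least three at each step, then $L\le m+\frac m2\log_2n$.

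*Proof.* Let $W_i:=\operatorname{span}(y_i,\dots,y_L)$ and $\Lambda_i:=W_i\cap\mathbb Z^m$. Each basis of $W_i$ chosen from $y_i,\dots,y_L$ generates a sublattice of $\Lambda_i$. Let $\iota_i\ge1$ be the largest index of such a sublattice.

The index is the volume spanned by the basis divided by the covolume of $\Lambda_i$. That covolume is at least one, since its square is a positive integer. Hadamard's inequality therefore gives $\iota_i\le n^{m/2}$.

For $i<L$, choose a basis $\mathcal B$ attaining $\iota_{i+1}$. There are two cases.

If $y_i\notin W_{i+1}$, then $\Lambda_{i+1}/\mathbb Z\mathcal B$ embeds in $\Lambda_i/(\mathbb Z\mathcal B+\mathbb Zy_i)$. Hence $\iota_i\ge\iota_{i+1}$. This case occurs at most $m-1$ times.

Otherwise $y_i=\sum_{y_j\in\mathcal B}a_jy_j$, and

$$
\|y_i\|\le\max_j|a_j|\sum_{j>i}\|y_j\|\le\tfrac12\max_j|a_j|\,\|y_i\| .
$$

Some coefficient thus has $|a_j|\ge2$. Exchanging $y_j$ for $y_i$ multiplies the index by $|a_j|$, so $\iota_i\ge2\iota_{i+1}$.

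The second case occurs at least $L-m$ times. Therefore $2^{L-m}\le n^{m/2}$. ∎

## Appendix G. Proof of the iteration bound from the projected JSR

**Restatement of Theorem 2.** With $J:=\lceil\ln216/\ln(1/q)\rceil$, one has $K\le1+J(m+\frac m2\log_2n)$.

*Proof.* Let $y(\pi)\in\{0,1\}^m$ indicate the pairs $(s,\pi(s))$. Define a linear map by

$$
(\Gamma y)(s):=\sum_ay(s,a)\bigl(V^\star(s)-Q^\star(s,a)\bigr).
$$

Then $\Delta_k=\Gamma y(\pi_k)$, and $y\mapsto|\Gamma y|$ is a seminorm. Lemma 3 gives $|\Delta_{k+J}|\le|\Delta_k|/3$.

Apply Lemma 4 to $y(\pi_0),y(\pi_J),y(\pi_{2J}),\dots$. It follows that $|\Delta_{iJ}|=0$ for some $i\le m+\frac m2\log_2n$. Then $\Delta_{iJ}$ is constant, and so is $e_{iJ}=(I-B_{iJ})^{-1}\Delta_{iJ}$. By (6), $D_{iJ+1}=0$. ∎

## Appendix H. Proof of the trajectory lemma

**Restatement of Lemma 5.** The construction is an MDP with rewards in $[-1,1]$ and $\tau\le\frac12+2\lambda$. For $1\le k<N$, the policy $\phi_{k+1}$ is uniquely greedy for $Q^{\phi_k}$.

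*Proof.* **Step 1: Transition rows.** For clock states and forks, $\sigma=\sigma_I$. In every other action with inputs, $\sigma_I=\upsilon$ and the entries of $\sigma$ are a permutation of $(\frac16,\frac13,\frac12)$. Hence (10) is a probability vector.

Every law $\sigma$ has entries at most $1/2$. On three points, the total variation distance equals the largest coordinate difference. Any two of these laws are therefore within distance $1/2$. Each row is within distance $\lambda$ of its law $\sigma$, so $\tau\le\frac12+2\lambda\le\frac23$.

Let $R^0$ be the reward vector with $\eta$ replaced by zero. Then $0\le R-R^0\le\eta bN\mathbf 1=\frac\theta6\mathbf 1$, and all rewards lie in $[-1,1]$.

**Step 2: Two estimates.** Suppose that a policy $\phi$, a scalar $g$ and a vector $v$ satisfy

$$
g\mathbf 1+v=\Pi^\phi(R^0+Pv),\qquad\|v\|_\infty\le3. \tag{14}
$$

Put $y:=V^\phi-v$ and

$$
z:=Q^\phi-(R^0+Pv)=(R-R^0)-(1-\gamma)Pv+\gamma Py .
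$$

Then $y=\Pi^\phi z+g\mathbf 1$, so $\operatorname{sp}(y)\le\operatorname{sp}(z)$. Lemma 1 gives $\operatorname{sp}(z)\le\theta/6+6(1-\gamma)+\frac23\operatorname{sp}(z)$. By (8),

$$
\operatorname{sp}\bigl(Q^\phi-(R^0+Pv)\bigr)\le\theta/2+18(1-\gamma)<\theta. \tag{15}
$$

Call $R^0+Pv$ the vector of *scores*. An action whose score wins by at least $\theta$ is thus uniquely greedy for $Q^\phi$.

Next, every policy $\phi$ has $\operatorname{sp}(V^\phi)\le2/(1-\tau)\le6$. Let $\mu$ be a stationary distribution of $\phi$, with mean reward $g(\phi)$. Then $(1-\gamma)\mu^\top V^\phi=g(\phi)$, and hence

$$
\bigl|(1-\gamma)V^\phi(s)-g(\phi)\bigr|\le6(1-\gamma)\qquad\text{for all }s. \tag{16}
$$

**Step 3: A solution of (14) for $\phi_k$.** Let $v=x_k$ on the clock, and let $v(s)=\sigma_s^\top x_k+w(s)$ elsewhere. The excess $w$ is zero except in the following cases.

| State and condition | $w$ |
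|---|---|
| a gate that is on at time $k$ | $\theta-1$ |
| $t_{j,l}$ with $h_l=0$, $\omega=-1$ | $\theta-1$ |
| $t'_{j,l}$ with $h_l=0$, $\omega=-1$ | $\theta$ |
| $t'_{j,l}$ with $h_l=0$, $\omega=0$ | $\theta-1$ |
| $f_{j,l}$ with $h_l=0$, $\omega=-1$ | $\lambda(2\theta-1)/2$ |

Clearly $\|v\|_\infty\le3$. Write $\bar w(I)$ for the mean of $w$ on $I$, with $\bar w(\emptyset)=0$. By (10), the score of an action is

$$
R^0(s,a)+\sigma^\top x_k+\lambda\bar w(I).
$$

Outside the clock, subtract $\sigma_s^\top x_k$ from both scores. Action 0 then scores zero. By (7), action 1 has the following scores.

| State | Relative score of action 1 |
|---|---|
| gate $G$ in layer $i$ | $\theta-[k\not\equiv i]+\lambda\bar w(I_G)$ |
| $t_{j,l}$ | $\theta-[\omega\ne1]+\lambda\bar w(I_{j,l})$ |
| $t'_{j,l}$ | $\theta-[\omega=0]+\lambda\bar w(I_{j,l})$ |
| $f_{j,l}$ | $\lambda\bigl(w(t_{j,l})+w(t'_{j,l})\bigr)/2$ |
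| $o_j$ | $-1$ |

A gate that is on has $k\equiv i+1$, and its inputs are off at that time. The set $I_{j,l}$ contains a gate that is on exactly when

$$
\omega=1\text{ and }(h+1)_l=1,\qquad\text{or}\qquad\omega=-1\text{ and }h_l=1. \tag{17}
$$

Substitution now shows that the relative score of the action played by $\phi_k$ equals $w(s)$ at every state outside the clock.

On the clock, $\phi_k$ uses only the input sets $\mathcal F_{k-1}$ and $\mathcal F_k$. Their regions have $\omega=1$ and $\omega=0$, respectively, so $w$ vanishes on both sets. The played actions at $c_k,c_{k+1},c_{k+2}$ score $-2,0,2$. Thus (14) holds with $g=0$.

**Step 4: Decisions at gates, traps, idle states and forks.** If an input set contains a gate that is on, then

$$
\lambda\bar w(I)\le-\lambda(1-\theta)/b\le-2\theta .
$$

Action 1 at a gate therefore scores $\theta$ when the right side of (9) holds, and at most $-\theta$ otherwise. By (15), each gate chooses its action in $\phi_{k+1}$.

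The same margins apply to the traps. By (17), their choices are as follows.

- If $\omega=1$, both choose action 1 exactly when $(h+1)_l=0$.
- If $\omega=-1$, then $t_{j,l}$ chooses action 0, and $t'_{j,l}$ chooses action 1 exactly when $h_l=0$.
- If $\omega=0$, both choose action 0.

These choices agree with $\phi_{k+1}$. Idle states choose action 0.

At a fork with $h_l=0$ and $\omega\in\{-1,0\}$, action 1 scores at most $\lambda(2\theta-1)/2\le-\theta$. The fork therefore chooses action 0. In all other cases both of its traps play action 0 under $\phi_k$. They then have the same reward and transition row as $o_j$, and hence exactly the same discounted value. Action 1 wins by exactly $3b2^l\eta>0$. These choices also agree with $\phi_{k+1}$.

**Step 5: Decisions on the clock.** At $c_k$, action 0 scores at least $1-\lambda^2$, against $-2$ for action 1. At $c_{k+2}$, action 0 scores $2$, against at most $-1$. Both states choose action 0.

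At $c_{k+1}$ the scores tie, so we compare true values. Let $\phi'$ be $\phi_k$ with the action at $c_{k+1}$ changed to 1. Put $\alpha:=Q^{\phi_k}(c_{k+1},1)-Q^{\phi_k}(c_{k+1},0)$. Then

$$
V^{\phi'}-V^{\phi_k}=\alpha\,(I-B_{\phi'})^{-1}\delta_{c_{k+1}} .
$$

The inverse is nonnegative. It therefore suffices to prove that $V^{\phi'}>V^{\phi_k}$ at some state.

Write $k-1=3h+j$ with $j\in\{0,1,2\}$. Under $\phi_k$, the states $c_k,c_{k+1}$ and region $j$ form a closed set. A stationary distribution on it gives mass $Z:=1/(1+\lambda+\lambda^2)$ to the clock, $\lambda Z$ to the forks, and $\lambda^2Z$ to the traps and the idle state.

The two clock states have equal mass and opposite rewards. The forks have equal mass, and $f_{j,l}$ plays action $h_l$. All other visited states earn zero. Hence

$$
g(\phi_k)=\lambda Z\cdot\frac1b\sum_l\eta\,(j+3b2^lh_l)=\lambda Z\eta\,\bigl((k-1)\bmod N\bigr). \tag{18}
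$$

Under $\phi'$, the states $c_{k+1},c_{k+2}$ both use region $k\bmod3$. This region has $\omega=0$, so its forks display the bits of $\lfloor k/3\rfloor$. Only forks with bit one lead to traps, and those traps play action 0. The same calculation gives $g(\phi')=\lambda Z\eta\,(k\bmod N)$.

For $1\le k<N$, it follows from (8) that

$$
g(\phi')-g(\phi_k)=\lambda Z\eta>12(1-\gamma).
$$

By (16), $V^{\phi'}>V^{\phi_k}$ at every state. Thus $\alpha>0$, and $c_{k+1}$ chooses action 1. ∎

## Appendix I. Proof of the exponential separation

**Restatement of Theorem 3.** The first $N$ policies of PI have normalized loss at least $0.9$. Deflated Q-VI has an optimal greedy policy from iteration 11 onward.

*Proof.* Lemmas 1 and 5 give $\bar\rho\le\tau\le\tau_0$, and Lemma 5 gives $\pi_k=\phi_{k+1}$ for $0\le k<N$.

Let $\phi^\star$ play action 1 at the forks and action 0 elsewhere. It satisfies (14) with $g=Z$ and

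$$
v=0\text{ on the clock},\qquad v=-(1+\lambda)Z\text{ on the forks},\qquad v=-Z\text{ elsewhere}.
$$

The score of action 0 exceeds that of action 1 by $2$ on the clock and by $1$ at idle states. At gates and traps it does so by at least $\frac13-\theta$. By (15), the corresponding true gaps are at least $\frac13-2\theta\ge\frac14$. At forks, action 1 wins by exactly $3b2^l\eta$, as in Step 4 of Appendix H. Thus $\phi^\star$ is the unique optimal policy.

Its stationary distribution gives mass $Z\ge144/157$ to the clock, where it earns one. Its other rewards are nonnegative. By (16) and (18), for every $k<N$ and every state $s$,

$$
(1-\gamma)\bigl(V^\star(s)-V_k(s)\bigr)\ge Z-\lambda\eta N-12(1-\gamma)>0.9 .
$$

This proves the first claim.

For the second claim, every policy $\phi$ has $\operatorname{sp}(Q^\phi)\le2+6\tau\le6$. By (3),

$$
\operatorname{sp}(Q_k-Q^\star)\le12\,(2/3)^k<1/4\qquad\text{for }k\ge10 .
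$$

From iteration 10 onward, action 0 is therefore uniquely greedy at every state other than a fork.

Action 0 has the same reward and transition row at $o_j$, $t_{j,l}$ and $t'_{j,l}$. Its entries in $Q_k$ at these three states thus coincide for $k\ge1$. For $k\ge10$, these entries are also the statewise maxima. Substituting in (1) gives

$$
Q_{k+1}(f_{j,l},1)-Q_{k+1}(f_{j,l},0)=3b2^l\eta>0\qquad\text{for }k\ge10 .
$$

Hence $\phi^\star$ is the unique greedy policy for $Q_k$ for every $k\ge11$. ∎
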